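\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\vc}{vc}

\title{Excluded Quotients for Switch-Lists:\\ Double Terms and Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The disjunction of two long terms on disjoint variables needs exponentially many switches in every variable order. It is shown that such functions and modular counters form a complete list of obstructions to short switch-lists when they are looked for among the quotients of a function, i.e., the Boolean combinations of its subfunctions on a common set of variables. If the largest obstruction in a non-constant function of $n$ variables has order $m$, then the optimal number of switches lies between $2^{m-1}/m$ and $(2n)^{O(m^{14})}$. Hence every class closed under quotients either has polynomial switch-lists or needs exponential ones. For the disjunction or conjunction of two switch-lists, the first obstruction alone determines the optimal size of the result, up to a factor polynomial in the input size.
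\end{abstract}

\section{Introduction}

A switch-list stores a Boolean function by recording its first value and the positions of its lexicographically sorted truth table at which the value changes. The format is due to \v{C}epek and Hu\v{s}ek~\cite{CepekH17} and is a close relative of interval representations~\cite{SchieberGZ05}. The length of the list depends on the order of the variables, and its minimum over all orders is denoted here by $s(f)$.

\v{C}epek and Hu\v{s}ek find an optimal list in polynomial time for functions given by tractable DNFs, provided that $s(f)$ is bounded by a constant. \v{C}epek and Chrom\'{y}~\cite{CepekC20} showed that switch-lists support all queries and most transformations of the knowledge compilation map~\cite{DarwicheM02}, among them conditioning, forgetting and negation. Mengel~\cite{Mengel22} proved that they support neither bounded disjunction nor bounded conjunction. Apart from one additional model, his hard function is a \emph{double term of order $m$}: the disjunction of two terms that have $m$ literals each and share no variable. Each term has at most two switches if its variables come first, but no order suits both.

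This paper asks whether there is a converse. If the disjunction of two switch-lists blows up, must it contain a long double term? And what must an arbitrary function contain if all of its switch-lists are long?

The notion of containment used here generalizes conditioning, forgetting and negation. A \emph{quotient} of $f$ is obtained by choosing a set $X$ of variables and taking any Boolean combination of the subfunctions of $f$ on $X$. In other words, the variables outside $X$ are eliminated by an arbitrary generalized quantifier. Although this is a very liberal operation, the lower bound for a double term passes to every function that has it as a quotient.

With this notion, the first question has a positive answer with a matching exponent. Let $f$ be the disjunction or conjunction of two switch-lists with $n$ variables and $k\ge1$ switches in total, and let $d$ be the largest order of a double term among the quotients of $f$. It is shown that
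\[
2^d-1\;\le\; s(f)\;\le\; 2^d\,(2nk)^{16}.
\]
For arbitrary functions, one more kind of obstruction is needed. For a prime $p$, the \emph{$p$-counter of order $m$} is the function of $m$ variables that is true when the number of ones is congruent to $\lfloor m/2\rfloor$ modulo $p$. If $f$ is any non-constant function of $n$ variables and $m$ is the largest order of a double term or counter among its quotients, then
\[
2^{m-1}/m\;\le\; s(f)\;\le\;(2n)^{O(m^{14})}.
\]
Consequently, a class of functions closed under quotients has polynomial switch-lists unless it contains double terms of every order or, for one prime $p$, $p$-counters of every order. No entry of this list can be omitted.

The form of these statements is modelled on the excluded grid theorem for treewidth~\cite{RobertsonS86} and its polynomial version~\cite{ChekuriC16}. The lower bounds adapt the argument of~\cite{Mengel22}. The contribution lies in the upper bounds, which construct a good variable order from the mere absence of the obstructions.

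\section{Preliminaries}

Let $f$ be a Boolean function on a set $V$ of $n$ variables. It need not depend on all of them. An order $\pi$ of $V$ induces a lexicographic order $\preceq_\pi$ of the assignments, in which the first variable is the most significant. A \emph{switch} is an assignment on which $f$ differs from its value on the preceding assignment, and $s(f)$ is the least number of switches over all $\pi$. The number of models of $f$ is written $\#f$, and the number of ones in an assignment $a$ is written $|a|$. Logarithms are binary.

For an assignment $a$ to $X\subseteq V$, the \emph{subfunction} $f|_a$ is the function on $V\setminus X$ obtained by conditioning on $a$. For two assignments to the same set, write $a\sim_f b$, or just $a\sim b$, if $f|_a=f|_b$. This is the relation familiar from lower bounds for OBDDs~\cite{Wegener00}. A function $g$ on $X$ is a \emph{quotient} of $f$ if $a\sim b$ implies $g(a)=g(b)$ for all assignments $a,b$ to $X$. Equivalently, $g$ is a Boolean combination of the functions $f|_c$, where $c$ ranges over the assignments to $V\setminus X$.

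A double term of order $m\ge 1$ is regarded as a function of exactly $2m$ variables, and its literals may have any signs. Let $d(f)$ be the largest order of a double term that is a quotient of $f$. Let $m(f)$ be the largest order of a double term or a counter, for any prime, that is a quotient of $f$. These numbers are $0$ if no such quotient exists.

The \emph{derivative} of $f$ in $x$ is the function $\partial_xf:=f|_{x=0}\oplus f|_{x=1}$ on $V\setminus\{x\}$. A function $h$ \emph{shatters} a set $S$ of its variables if every assignment to $S$ extends to a model of $h$. For satisfiable $h$, the largest size of a shattered set is $\vc(h)$. Call $S\subseteq V$ \emph{rigid} if $\partial_yf$ shatters $S\setminus\{y\}$ for every $y\in S$. Equivalently, $a\not\sim b$ whenever $a$ and $b$ are assignments to $S$ that differ in exactly one variable. Subsets of rigid sets are rigid. The largest size of a rigid set is denoted by $\kappa(f)$.

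The following facts are used throughout.

\begin{observation}\label{obs:basic}
\begin{enumerate}
\item[(a)] The relation $a\sim b$ is preserved when $a$ and $b$ are extended by the same assignment to further variables.
\item[(b)] Conditioning, forgetting (existential quantification) and taking a derivative yield quotients. A Boolean combination of quotients on the same set of variables is a quotient.
\item[(c)] If $g$ is a quotient of $f$, then every quotient of $g$ is a quotient of $f$. Moreover, $d(g)\le d(f)$ and $\kappa(g)\le\kappa(f)$.
\end{enumerate}
\end{observation}
\begin{proof}
Parts (a) and (b) are immediate from the definitions. Let $a,b$ be assignments to the same subset of the variables of $g$. By (a), $a\sim_fb$ implies $a\sim_gb$, and this gives (c).
\end{proof}

Four published results are needed.
\begin{itemize}
\item The number of models of a function is at most the number of sets that it shatters. This is Pajor's form~\cite{Pajor85} of the Sauer--Shelah lemma. In particular, $\#h\le(n+1)^{\vc(h)}$ for satisfiable $h$ in at most $n$ variables.
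\item For satisfiable $h$, the graph on the models of $h$ that joins models at Hamming distance one has at most $\vc(h)\cdot\#h$ edges~\cite{HausslerLW94}.
\item A graph with $N$ vertices and average degree at most $D$ has an independent set of size at least $N/(D+1)$. This is Tur\'an's theorem, see~\cite{AlonS16}.
\item Vectors in $\mathbb{R}^L$ that have maximum norm at most $1$ and sum to zero can be ordered so that all partial sums have maximum norm at most $L$. This is the Steinitz lemma with the constant of~\cite{GrinbergS80}.
\end{itemize}

\section{The Proof}

The number of switches is first related to the number of models of derivatives. It is then shown that, under a tameness condition, the largest sets shattered by the derivatives are almost nested unless there is a long double term. Functions without large rigid sets are tame, and nestedness gives them a derivative with few models. Large rigid sets are treated separately and lead to the counters.

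\subsection{Switches and derivatives}

The lower bounds come from looking at the last variable, as in~\cite{Mengel22}.

\begin{observation}\label{obs:lower}
If $g$ is a quotient of $f$ on a non-empty set $X$, then $s(f)\ge\min_{x\in X}\#\partial_xg$. In particular, $s(f)\ge2^m-1$ if $g$ is a double term of order $m$, and $s(f)\ge2^{m-1}/m$ if $g$ is a counter of order $m$.
\end{observation}
\begin{proof}
Fix an order and let $x$ be the last variable of $X$. Group the assignments to $V$ into intervals according to their values on the variables before $x$. If $u$ is a model of $\partial_xg$, then $f|_{u,x=0}\ne f|_{u,x=1}$. So $f$ takes different values on two extensions of $u$ that differ only in $x$. These lie in the same interval, which therefore contains a switch. Different $u$ give different intervals, because all of $X\setminus\{x\}$ precedes $x$.

Every derivative of a double term of order $m$ has $2^m-1$ models. Every derivative of a counter of order $m$ is satisfied by all assignments with $\lfloor m/2\rfloor$ ones, and there are $\binom{m-1}{\lfloor m/2\rfloor}\ge2^{m-1}/m$ of these.
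\end{proof}

\begin{observation}\label{obs:upper}
Suppose that every subfunction $g$ of $f$ with at least one variable, including $f$ itself, has a variable $x$ with $\#\partial_xg\le M$. Then $s(f)\le2nM$.
\end{observation}
\begin{proof}
Use induction on $n$, the case $n=0$ being trivial. Choose $x$ with $\#\partial_xf\le M$ and append it as the last variable to an optimal order for $f|_{x=0}$. In this order the function $(u,x)\mapsto f(u,0)$ has at most $2(n-1)M$ switches. It differs from $f$ on $\#\partial_xf$ assignments, and changing one value adds at most two switches.
\end{proof}

If $g$ does not depend on one of its variables, the corresponding derivative has no models. So only subfunctions that depend on all their variables have to be considered when Observation~\ref{obs:upper} is applied.

\subsection{Finding a double term}

For a real number $K\ge0$, call $f$ \emph{$K$-tame} if the following two conditions hold.
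\begin{enumerate}
\item[(T1)] For every $Y\subseteq V$ there is an assignment $\alpha$ to at most $K$ variables of $Y$ such that $f|_\alpha$ depends on none of the remaining variables of $Y$.
\item[(T2)] Every satisfiable quotient $h$ of $f$ satisfies $\#h\le2^K4^{\vc(h)}$.
\end{enumerate}

\begin{lemma}\label{lem:nested}
Let $f$ be $K$-tame and depend on $x_1$ and $x_2$. For $i=1,2$, let $U_i$ be a largest set shattered by $\partial_{x_i}f$. If $|U_1|\le|U_2|$, then
\[
|U_1\setminus U_2|\le d(f)+4K+1.
\]
\end{lemma}
\begin{proof}
Put $\delta:=|U_1\setminus U_2|\le|U_2\setminus U_1|$. The sets
\[
Y_1:=U_2\setminus(U_1\cup\{x_1\}),\qquad Y_2:=U_1\setminus(U_2\cup\{x_2\})
\]
are disjoint and have at least $\delta-1$ elements each.

Fix $i\in\{1,2\}$. Apply (T1) to $U_i$, obtaining an assignment $\alpha$, and let $U_i'$ be the unassigned part of $U_i$. The function $(\partial_{x_i}f)|_\alpha$ does not depend on $U_i'$, and it is satisfiable because $U_i$ is shattered. Forget all of its variables outside $U_i'\cup Y_i$. The result is a satisfiable quotient $h_i$ of $f$ on $U_i'\cup Y_i$ that does not depend on $U_i'$. Let $q_i$ be the quotient on $Y_i$ obtained from $h_i$ by fixing $U_i'$ arbitrarily.

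If $q_i$ shatters $S$, then $h_i$ shatters $S\cup U_i'$, and so does $\partial_{x_i}f$. The choice of $U_i$ gives $|S|\le|U_i|-|U_i'|\le K$. Hence $\#q_i\le2^{3K}$ by (T2). As long as there are at least two models, choose a variable on which the models do not all agree and condition on its less frequent value. Each step keeps at least one and at most half of the models, so after at most $3K$ steps a single model is left. Apply the same conditioning to $h_i$. This gives a set $Y_i'\subseteq Y_i$ with $|Y_i\setminus Y_i'|\le3K$ and a term containing exactly the variables $Y_i'$ which, as a function on $U_i'\cup Y_i'$, is a quotient of $f$.

Now put $Z_1:=Y_1'\cap U_2'$ and $Z_2:=Y_2'\cap U_1'$. These sets are disjoint and have at least $\delta-1-4K$ elements each. In the first term, give the variables of $Y_1'\setminus Z_1$ their satisfying values and fix $U_1'\setminus Z_2$ arbitrarily. What remains is a quotient on $Z_1\cup Z_2$ that is a term containing exactly the variables $Z_1$. Symmetrically, there is a quotient on the same set $Z_1\cup Z_2$ that is a term containing exactly the variables $Z_2$. Their disjunction is a quotient as well. Shortening the longer term by conditioning shows that $d(f)\ge\min(|Z_1|,|Z_2|)\ge\delta-1-4K$.
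\end{proof}

\subsection{Functions without large rigid sets}

\begin{lemma}\label{lem:tame}
Let $n,\kappa\ge1$ be integers. A function $f$ in at most $n$ variables with $\kappa(f)\le\kappa$ is $K$-tame for $K=4\kappa\log(2n)$.
\end{lemma}
\begin{proof}
For (T1), consider first a set $T$ of $4\kappa$ variables. There are $2\kappa\cdot2^{4\kappa}$ pairs $(y,a)$ in which $y\in T$ and $a$ is an assignment to $T\setminus\{y\}$. Call such a pair \emph{live} if $f|_a$ depends on $y$, that is, if $a$ extends to a model of $\partial_yf$. Apply Pajor's lemma to $\partial_yf$ with all variables outside $T$ forgotten, and sum over $y$. It follows that the number of live pairs is at most the number of pairs $(y,S)$ such that $y\in S\subseteq T$ and $\partial_yf$ shatters $S\setminus\{y\}$. For fixed $S$, the variables $y$ with this property form a rigid set. So there are at most $\kappa\cdot2^{4\kappa}$ live pairs, which is half of all pairs.

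Let $|Y|\ge4\kappa$. Choose uniformly at random a set $A$ of $4\kappa-1$ variables of $Y$, an assignment $a$ to $A$, and a variable $y\in Y\setminus A$. Conditioned on $T=A\cup\{y\}$, the pair $(y,a)$ is uniform, so it is live with probability at most $1/2$. Thus, for some $A$ and $a$, the function $f|_a$ depends on at most half of the variables of $Y\setminus A$. Replace $f$ by $f|_a$ and $Y$ by the set of these variables, and repeat. After at most $\log n$ rounds fewer than $4\kappa$ variables are left, and these are assigned arbitrarily. At most $4\kappa(\log n+1)=K$ variables are assigned in total.

For (T2), let $h$ be a satisfiable quotient of $f$, so that $\kappa(h)\le\kappa$. Given an assignment $b$ to the variables of $h$, call a model $u$ of $h$ \emph{$b$-minimal} if flipping any single variable on which $u$ differs from $b$ gives a non-model. Suppose that every assignment to a set $S$ extends to a $b$-minimal model. Let $y\in S$ and let $a$ be an assignment to $S\setminus\{y\}$. Then $a$ extends to a $b$-minimal model that differs from $b$ in $y$, and flipping $y$ in this model changes the value of $h$. So $S$ is rigid for $h$. By the Sauer--Shelah lemma there are therefore at most $(n+1)^\kappa$ models that are $b$-minimal.

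Let $\deg(u)$ be the number of models at Hamming distance one from the model $u$. For uniformly random $b$, the model $u$ is $b$-minimal with probability $2^{-\deg(u)}$. By~\cite{HausslerLW94}, the average of $\deg(u)$ over all models is at most $2\vc(h)$. Convexity now gives
\[
\#h\cdot4^{-\vc(h)}\le\sum_{u\colon h(u)=1}2^{-\deg(u)}\le(n+1)^\kappa\le2^K.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:small}
Let $f$ be non-constant, $\kappa=\kappa(f)$ and $d=d(f)$. Then
\[
s(f)\le16^{\kappa d}\,(2n)^{73\kappa^2}.
\]
\end{proposition}
\begin{proof}
Since $f$ is not constant, $\kappa\ge1$. Put $K:=4\kappa\log(2n)$ and $\Delta:=d+4K+1$. Let $g$ be a subfunction of $f$ that has at least one variable and depends on all its variables. By Lemma~\ref{lem:tame}, $g$ is $K$-tame. For every variable $y$ of $g$, choose a largest set $U_y$ shattered by $\partial_yg$. Let $U=U_x$ be a smallest one among these sets.

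By Lemma~\ref{lem:nested}, $|U\setminus U_y|\le\Delta$ for all $y\in U$. Form a graph on $U$ by joining each $y$ to the other elements of $U\setminus U_y$. Since $y$ itself lies in $U\setminus U_y$, this graph has at most $(\Delta-1)|U|$ edges. By Tur\'an's theorem it has an independent set $I$ of size at least $|U|/(2\Delta)$. For every $y\in I$, the set $I\setminus\{y\}$ is contained in $U_y$ and hence shattered by $\partial_yg$. So $I$ is rigid for $g$, and $|U|\le2\kappa\Delta$. Condition (T2) yields
\[
\#\partial_xg\le2^K4^{2\kappa\Delta}=16^{\kappa d}\,2^{K+16\kappa K+4\kappa}\le16^{\kappa d}\,(2n)^{72\kappa^2}.
\]
The claim follows from Observation~\ref{obs:upper}.
\end{proof}

\subsection{Functions with a large rigid set}

The next proof extracts an abelian group from the relation $\sim$ and reads off a counter from one of its characters. The Steinitz lemma is used to confine a walk to a small box, as is done for integer programs in~\cite{EisenbrandW20}.

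\begin{proposition}\label{prop:large}
Let $\ell\ge2$. If $\kappa(f)\ge168\,\ell^7$, then a double term or a counter of order $\ell$ is a quotient of $f$.
\end{proposition}
\begin{proof}
Call a set of variables \emph{free} if no two different assignments to it are related by $\sim$. Subsets of free sets are free, and every function on a free set is a quotient of $f$. A free set of size $2\ell$ would thus give a double term of order $\ell$. So assume that all free sets have fewer than $2\ell$ elements. Put $L:=3\ell^3$ and $B:=2L+1$.

\emph{Step 1: proxies.} A \emph{proxy} of a variable $y$ is a set $S\not\ni y$ of variables that has assignments $a^0,a^1$ with
\begin{equation}\label{eq:proxy}
(y=0,\,a^1)\sim(y=1,\,a^0).
\end{equation}
For a set $T$ of $4\ell$ variables, let $T_0$ consist of those $y\in T$ for which $T\setminus\{y\}$ is not a proxy. Then $T_0$ is free. Indeed, if two related assignments to $T_0$ differed in $y$, then their extensions to $T$ by zeros would make $T\setminus\{y\}$ a proxy of $y$. Hence $T\setminus\{y\}$ is a proxy of $y$ for at least half of all $y\in T$.

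In any set of $8\ell B$ variables, choose uniformly at random a variable $y$ and $2B$ pairwise disjoint sets of $4\ell-1$ other variables. Each of these sets is a proxy of $y$ with probability at least $1/2$. So for some choice, at least $B$ of them are proxies. As $8\ell BL\le168\,\ell^7$, this can be done in $L$ disjoint parts of a rigid set. The outcome is a list of variables $y_1,\dots,y_L$ with $B$ proxies each, such that the proxies are pairwise disjoint and contain no $y_i$. The set $W$ consisting of the $y_i$ and the variables of all these proxies is rigid.

\emph{Step 2: a group.} Fix $a^0,a^1$ as in~\eqref{eq:proxy} for each proxy. Any $L$ strings of $B+1$ bits describe an assignment to $W$: the first bit of the $i$-th string is the value of $y_i$, and the other bits select $a^0$ or $a^1$ on the proxies of $y_i$. By~\eqref{eq:proxy}, exchanging the first bit of a string with another bit of that string does not change the resulting subfunction of $f$. These exchanges generate all permutations of the string. So the subfunction depends only on the vector $\lambda\in\{0,\dots,B+1\}^L$ that counts the ones in each string. Denote it by $F(\lambda)$.

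Identify assignments to $\{y_1,\dots,y_L\}$ with vectors in $\{0,1\}^L$, and let $D$ be the set of all differences $b-a$ with $a\sim b$. Note that $D=-D$. Let $e_i$ be the $i$-th unit vector. For all $\lambda\in\{1,\dots,B\}^L$,
\begin{equation}\label{eq:steps}
F(\lambda+z)=F(\lambda)\quad\text{for }z\in D,\qquad F(\lambda-e_i)\ne F(\lambda)\quad\text{for }1\le i\le L.
\end{equation}
For the first claim, write $z=b-a$ with $a\sim b$. Extend $a$ and $b$ by the same assignment to the proxies, chosen so that its vector of counts is $\lambda-a\in\{0,\dots,B\}^L$. For the second claim, note that $\lambda$ and $\lambda-e_i$ are realized by two assignments to the rigid set $W$ that differ only in $y_i$.

Let $\Lambda$ be the subgroup of $\mathbb{Z}^L$ generated by $D$. Suppose that $e_i\in\Lambda$. Then $-e_i$ and some elements of $D$, possibly repeated, sum to zero. Order these vectors as in the Steinitz lemma and add them one at a time to $(L+1,\dots,L+1)$. This gives a closed walk inside $\{1,\dots,B\}^L$. By~\eqref{eq:steps}, exactly one of its steps changes $F$, which is impossible. Therefore every $e_i$ has a non-zero image $\bar e_i$ in $G:=\mathbb{Z}^L/\Lambda$.

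\emph{Step 3: a counter.} Choose a homomorphism $\chi\colon G\to\mathbb{R}/\mathbb{Z}$ according to the Haar probability measure on the compact dual group of $G$. Let $\theta_i\in[0,1)$ represent $\chi(\bar e_i)$. Since $\bar e_i\ne0$, orthogonality of characters shows that $\cos(2\pi\theta_i)$ has expectation $0$. This cosine is always at least $-1$, and it exceeds $1/2$ unless $\theta_i\in[1/6,5/6]$. So $\theta_i\in[1/6,5/6]$ with probability at least $1/3$. Fix $\chi$ such that this holds for at least $L/3=\ell^3$ indices $i$.

Cut $[1/6,5/6]$ into $\ell^2$ intervals of equal length. One of them, with midpoint $\tau\in(1/6,5/6)$, contains $\theta_i$ for at least $\ell$ indices. Let $X$ consist of $\ell$ of the corresponding variables. Then $|\theta_i-\tau|\le1/(3\ell^2)$ for all $y_i\in X$.

Let $a\sim b$ be assignments to $X$ with $j:=|b|-|a|>0$. The vector $b-a$, padded with zeros, lies in $\Lambda$. Hence $w:=\sum_{y_i\in X}(b_i-a_i)\theta_i$ is an integer, and $|w-j\tau|\le1/(3\ell)$. In particular $|w/j-\tau|\le1/6$, so $0<w/j<1$. If $j'$ and $w'$ come from a second such pair, then
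\[
|jw'-j'w|\le j\,|w'-j'\tau|+j'\,|w-j\tau|\le\frac{j+j'}{3\ell}<1,
\]
and thus $w/j=w'/j'$. So all pairs give the same fraction. Its denominator in lowest terms is at least $2$ and divides every $j$ that occurs. Let $p$ be a prime divisor of this denominator, or let $p=2$ if there is no such pair. Then $a\sim b$ implies $|a|\equiv|b|\pmod p$ for all assignments to $X$. So the $p$-counter on $X$ is a quotient of $f$.
\end{proof}

\subsection{The excluded quotients}

The two propositions combine to the main result.

\begin{theorem}\label{thm:main}
There is a constant $c$ such that every non-constant Boolean function $f$ in $n$ variables satisfies, with $m=m(f)$,
\[
2^{m-1}/m\le s(f)\le(2n)^{c\,m^{14}}.
\]
\end{theorem}
\begin{proof}
If $f$ depends on $x$, then $\neg x$ is a quotient of $f$ and a counter of order $1$. So $m\ge1$, and the lower bound follows from Observation~\ref{obs:lower}. Proposition~\ref{prop:large} with $\ell=m+1$ shows that $\kappa(f)<168(m+1)^7$. Since $d(f)\le m$, Proposition~\ref{prop:small} gives the upper bound.
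\end{proof}

In particular, a family of functions has switch-lists of quasi-polynomial size if and only if $m(f)$ is polylogarithmic in $n$. For classes closed under quotients, polynomial size is characterized as well.

\begin{theorem}\label{thm:classes}
Let $\mathcal{C}$ be a class of Boolean functions that is closed under quotients. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] On $\mathcal{C}$, the number $s(f)$ is bounded by a polynomial in the number of variables.
\item[(ii)] $\mathcal{C}$ contains a double term of every order, or there is a prime $p$ such that $\mathcal{C}$ contains a $p$-counter of every order.
\end{enumerate}
In case (ii), for every even $n$, the class contains a function in $n$ variables that needs $2^{\Omega(n)}$ switches.
\end{theorem}
\begin{proof}
The last statement follows from Observation~\ref{obs:lower} and shows that the cases exclude each other. If $m(f)$ is bounded on $\mathcal{C}$, then (i) holds by Theorem~\ref{thm:main}. Otherwise $\mathcal{C}$ contains double terms or counters of unbounded order. In the first case, conditioning gives double terms of every order.

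For the second case, let $g$ be a $p$-counter of order $m$, and let $X$ be a set of $\ell\le m/2$ of its variables. Every assignment to $X$ has an extension with exactly $\lfloor m/2\rfloor$ ones. So $a\sim_gb$ implies $|a|\equiv|b|\pmod p$ for assignments to $X$. Thus the $p$-counter on $X$ is a quotient of $g$. If $p>\ell$, then even $|a|=|b|$, and the $2$-counter on $X$ is a quotient too. Now take a sequence of counters in $\mathcal{C}$ whose orders tend to infinity. If some prime occurs infinitely often, then (ii) holds for that prime. Otherwise the primes tend to infinity, and (ii) holds for $p=2$.
\end{proof}

No family can be removed from (ii). A rigid set of a double term contains at most one variable of each term. In a counter of order $m$, on the other hand, any $\lceil m/2\rceil$ variables are rigid, since the derivatives accept all assignments with $\lfloor m/2\rfloor$ ones. So the quotients of double terms include no counter of order above $4$. Conversely, the value of a quotient of a $p$-counter depends only on the number of ones modulo $p$. This is true neither of a double term of order at least $2$, which is not symmetric, nor of a counter of order at least $2p$ for another prime.

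\subsection{Disjunction and conjunction}

For functions built from switch-lists in few orders, counters play no role and the bound becomes much sharper. For an order $\pi$ and an assignment $c$, the \emph{comparison} $(\pi,c)$ is the function that accepts $u$ if and only if $c\preceq_\pi u$. A switch-list is, up to negation, the parity of the comparisons with its switches.

\begin{lemma}\label{lem:comparisons}
Let $n,k,t\ge1$, and put $r:=\lceil\log(nk+1)\rceil$. Let $g$ be a Boolean combination of at most $k$ comparisons on a set of at most $n$ variables, all with orders among $\pi_1,\dots,\pi_t$.
\begin{enumerate}
\item[(a)] For a set $Y$ of variables, let $Y_0$ consist of those that are among the first $r$ variables of $Y$ in some $\pi_i$. There is an assignment $\alpha$ to $Y_0$ such that $g|_\alpha$ depends on no variable of $Y\setminus Y_0$.
\item[(b)] Every satisfiable quotient $h$ of $g$ satisfies $\#h\le2^{tr+\vc(h)}$.
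\end{enumerate}
In particular, $g$ is $tr$-tame.
\end{lemma}
\begin{proof}
(a) Assume $|Y|>r$, as otherwise $Y_0=Y$. For each comparison $(\pi_i,c)$, a random assignment to $Y_0$ agrees with $c$ on the first $r$ variables of $Y$ in $\pi_i$ with probability $2^{-r}<1/k$. So some $\alpha$ avoids all these agreements. Under $\alpha$, every comparison is decided before a variable of $Y\setminus Y_0$ is reached.

(b) Let $h$ be a quotient on $X$. Fix $i$ and write the assignments to $X$ as words in the order $\pi_i$. Let $P_i$ be the set of proper prefixes of the restrictions to $X$ of those $c$ for which $(\pi_i,c)$ is one of the comparisons. For an assignment $u$ to $X$, let $\rho_i(u)$ be its shortest prefix outside $P_i$. These prefixes are the leaves of a binary tree with inner nodes $P_i$, so $\rho_i$ takes at most $nk+1\le2^r$ values.

Suppose that $u\ne u'$ and $\rho_i(u)=\rho_i(u')$. This common prefix is proper and not in $P_i$, so for every comparison $(\pi_i,c)$ it disagrees with $c$ in some variable. If $u$ and $u'$ are extended in the same way outside $X$, then the extensions agree up to and including that variable. Hence the comparison takes the same value on both. It follows that $u\sim_gu'$ whenever $\rho_i(u)=\rho_i(u')$ for all $i$.

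So $h$ is constant on each of the at most $2^{tr}$ cells on which $(\rho_1,\dots,\rho_t)$ is constant. Each cell is a subcube. If it consists of models, then $h$ shatters the variables that it leaves unfixed, so it has at most $2^{\vc(h)}$ elements.
\end{proof}

\begin{theorem}\label{thm:orders}
Let $f$ be a Boolean combination of switch-lists on $n$ variables that have $k\ge1$ switches in total and use at most $t$ different orders. Then, with $d=d(f)$,
\[
2^d-1\le s(f)\le2^{(t-1)d}\,(2nk)^{4t^2}.
\]
In particular, $2^d-1\le s(f)\le2^d(2nk)^{16}$ if $f$ is the disjunction or the conjunction of two switch-lists.
\end{theorem}
\begin{proof}
The lower bound is Observation~\ref{obs:lower}. Let $r$ be as in Lemma~\ref{lem:comparisons} and put $\Delta:=d+4tr+1$. Let $g$ be a subfunction of $f$ that has at least one variable and depends on all its variables. A subfunction of a comparison is constant or a comparison in the induced order. So Lemma~\ref{lem:comparisons} applies to $g$ with the induced orders $\pi_1,\dots,\pi_t$. For every variable $x$ of $g$, choose a largest set $U_x$ shattered by $\partial_xg$.

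For each $x$ there is an $i$ such that fewer than $r$ variables of $U_x$ precede $x$ in $\pi_i$. Otherwise, Lemma~\ref{lem:comparisons}(a) with $Y=U_x\cup\{x\}$ would give an assignment to a subset of $U_x$ under which $g$ does not depend on $x$, although $\partial_xg$ shatters $U_x$. Choose one such $i$ and call it the \emph{type} of $x$.

For each type $i$ that occurs, let $x_i$ be the last variable of that type in $\pi_i$. Then $U_{x_i}$ contains fewer than $r$ variables of type $i$. Let $U=U_{x_j}$ be a smallest one among the sets $U_{x_i}$. For every other type $i$ that occurs, Lemma~\ref{lem:nested} gives $|U\setminus U_{x_i}|\le\Delta$, so $U$ contains at most $\Delta+r$ variables of type $i$. Summing over the types gives $|U|\le(t-1)\Delta+tr$. By Lemma~\ref{lem:comparisons}(b) and $2^r\le2nk$,
\[
\#\partial_{x_j}g\le2^{2tr+(t-1)\Delta}\le2^{(t-1)d}\,(2nk)^{4t^2-1}.
\]
Observation~\ref{obs:upper} completes the proof.
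\end{proof}

The two switch-lists in the last statement may be on different sets of variables, with $n$ the size of the union. Appending the missing variables at the end of an order does not change the number of switches.

\section{Conclusion}

The example of~\cite{Mengel22} accounts for every superpolynomial blow-up of a disjunction or conjunction of two switch-lists: the longest double term among the quotients determines the optimal size up to a polynomial factor. For arbitrary functions, double terms and counters together determine it up to a quasi-polynomial, and they characterize the quotient-closed classes with polynomial switch-lists.

The list of obstructions depends on the use of quotients. Starting from the functions $\bigwedge_i(x_i\leftrightarrow y_i)$, conditioning, forgetting and negation produce only constants, conjunctions of literals and equivalences on disjoint variables, and their negations. This class needs exponential switch-lists by Observation~\ref{obs:lower}, yet it contains no long double term and no long counter. Whether an explicit complete list exists for these three operations alone is left open.

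The exponent $14$ in Theorem~\ref{thm:main} is unlikely to be optimal, but the exponent of $n$ has to grow at least linearly in $m$. To see this, let $f$ accept the assignments with exactly $j$ ones, where $1\le j<n$. Its quotients are symmetric and $\kappa(f)\le j+1$, so $m(f)\le2j+2$, while $s(f)\ge\binom{n-1}{j}$ by Observation~\ref{obs:lower}. It would be interesting to know whether $s(f)\le(2n)^{O(m(f))}$ holds for all $f$.

\end{document}
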